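# Spectral Clustering with Conditionally Independent Similarity Metrics: A Model-Free Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Links and attributes can reveal communities together when neither reveals them alone. Sharp descriptions of this effect have relied on generative models with independent edges or Gaussian noise. We obtain one without a model for any source. We consider a fixed number of clusters of linear size, and a fixed number of similarity matrices that are independent given the clusters. Each matrix is exchangeable within clusters, obeys norm bounds, and has convergent block means and mean squares. Its entries may otherwise be arbitrarily dependent. We give a polynomial-time spectral algorithm, with no tuning parameters, that weakly recovers the clusters under a Kesten–Stigum condition on these two moments. For two clusters, each matrix has a *strength* determined by its ratio of mean separation to noise, and the algorithm succeeds whenever the strengths sum to more than one. The constant is optimal: every list of strengths with sum below one is realized by data on which all algorithms fail.

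## 1 Introduction

Relational data describe the same objects in several ways. A paper has both words and citations, and a gene has both annotations and interactions. Each description can be summarized by a similarity metric, and a clustering algorithm must decide how to combine them.

Neville, Adler and Jensen [23] studied this decision for spectral clustering. In simulations of six metrics, they traced accuracy to the separation between mean intra-cluster and inter-cluster similarity, and to the variance around those means. They left open how to weight the sources in practice, which hybrid to prefer, and how to add a third source.

Later work found sharp thresholds for block models combined with Gaussian attributes [10, 17, 12]. These results depend on independence within each source. Real links form triangles, real attributes are correlated, and two similarities that involve the same object are dependent. We ask whether mean separation and variance alone can guarantee success.

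We show that they can, provided the sources are independent of one another given the clusters. For two equal clusters of $n$ objects in total, let metric $s$ have mean intra-cluster and inter-cluster similarities $\mu_{in}$ and $\mu_{out}$. Let $v$ be its mean squared similarity, taken over the rows of whichever cluster gives the larger value. Define

$$\kappa_s=\lim_{n\to\infty}\frac{n(\mu_{in}-\mu_{out})^2}{4v},\qquad \tau_s=\frac{\kappa_s}{1+\kappa_s}.$$

Under the exchangeability, norm and convergence conditions of section 2, one spectral algorithm finds a vector correlated with the clusters whenever

$$\tau_1+\cdots+\tau_m>1 . \tag{1}$$

For links and attributes, this reads $\kappa_{link}\,\kappa_{attr}>1$. No algorithm has such a guarantee with a smaller constant.

Condition (1) follows from our main result, proposition 4, which allows any fixed number of clusters of unequal linear sizes. The algorithm is not told the weights, the moments, or the number of clusters. It also reports an asymptotically valid lower bound on its own correlation with the clusters.

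We first state the problem. We then present the algorithm, prove the main result, and compute the strengths of several metrics. Next we prove optimality and find the exact threshold for a high-dimensional version of the synthetic data in [23]. We close with related work and limitations. The moment calculations are in the appendix.

## 2 Clustering with Several Sources

There are $n$ objects in clusters $A_1,\dots,A_q$ of sizes $n_c$, where $q\ge2$ is fixed and $n_c/n\to\pi_c>0$. Until section 4, probabilities are conditional on the clusters. We write $\mathbf 1_c$ for the indicator of $A_c$, and $P$ for the orthogonal projection onto vectors that are constant on clusters. Norms are Euclidean or operator norms unless marked, and $\rho$ denotes spectral radius. "With high probability" means with probability tending to one. The constant $C$ may change from line to line.

A *metric* is a random real symmetric $n\times n$ matrix $M$ with zero diagonal. It is *admissible* if the following hold.

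- **(A1) Exchangeability.** $\Pi M\Pi^T$ has the law of $M$ for every permutation $\Pi$ that preserves each cluster.
- **(A2) Norm bounds.** With high probability, $\|M\|\le e^{\sqrt{\log n}}$ and $\|M\mathbf 1_c\|\le C\sqrt n$ for all $c$.
- **(A3) Two moments.** The sums below converge in probability to deterministic $q\times q$ matrices:

$$\frac1{n_c}\sum_{i\in A_c,\,j\in A_{c'}}M(i,j)\to B(c,c'),\qquad \frac1{n_c}\sum_{i\in A_c,\,j\in A_{c'}}M(i,j)^2\to V(c,c'). \tag{2}$$

Condition (A1) says that the names of objects carry no information. Any fixed matrix satisfies it after a random relabeling within clusters. Condition (A2) holds whenever $\|M\|$ is bounded.

We observe a fixed number $m\ge2$ of independent admissible metrics $M_1,\dots,M_m$, with limits $B_s,V_s$. An algorithm returns $x\in\mathbb R^n$ with $\|x\|\le1$ and $\sum_i x_i=0$. It achieves *weak recovery* if for every $\epsilon>0$ there is $c_0>0$ such that

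$$\liminf_{n\to\infty}\Pr(\|Px\|\ge c_0)\ge1-\epsilon .$$

Such a vector can be rounded to a bipartition. Clip $\sqrt n\,x_i$ to a value $\tilde x_i\in[-K,K]$, and select object $i$ with probability $(1+\tilde x_i/K)/2$. Clipping moves each cluster mean by $O(1/K)$. So when $\|Px\|\ge c_0$ and $K$ is a large constant, two clusters are selected at rates that differ by a constant.

## 3 Spectral Clustering

The hybrid metrics of [23] add their sources or multiply them entry by entry. We use matrix products in which no source appears twice in a row. For square matrices $Z_1,\dots,Z_m$ of equal size, let $\mathrm{NB}(Z_s)$ be the block matrix whose $(s,t)$ block is $Z_s$ for $t\ne s$ and zero for $t=s$. The $(s,t)$ block of its $k$th power is

$$\sum_{s=s_1\ne s_2\ne\cdots\ne s_k\ne t}Z_{s_1}Z_{s_2}\cdots Z_{s_k}. \tag{3}$$

### 3.1 Algorithm

The leading singular vectors of these products may be concentrated on a few objects. We therefore use the products only to find subspaces of dimension $o(n)$ that retain part of the cluster signal. We then look for a direction on which two subspaces agree, using held-out objects. Let $H$ and $H_U$ subtract the mean from vectors indexed by all objects and by a subset $U$, respectively.

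- *Input*: $M_1,\dots,M_m$
- *Algorithm*:
  1. Replace each $M_s$ by $HM_sH$ and zero its diagonal. Set $k=\lceil(\log\log n)^2\rceil$.
  2. For each $\delta\in\{1/2,1/3,\dots,1/k\}$:
     - (a) Put each object in $U$ independently with probability $\delta$. Let $D$ be the diagonal indicator of the objects outside $U$.
     - (b) For each $w\in\{-k,\dots,k\}^m$, compute $W=\mathrm{NB}(w_sM_sD)^k$. Let $W_s$ consist of the rows $(s,i)$ with $i\in U$.
     - (c) Collect, over all $w$, the left singular vectors of $W_s$ whose squared singular values exceed $\|W_s\|_F^2(\log n)^4/n$. Let $Q_s$ be the orthogonal projection onto their span.
     - (d) Obtain $X_s$ from $Q_s$ by zeroing every row $i$ with $Q_s(i,i)>(\log n)^{-2}$.
     - (e) For $s\ne t$, give the triple $(\delta,s,t)$ the score $\delta\|X_s^TH_UX_t\|$.
  3. Choose the triple with the largest score $\omega$. Let $g$ be a top unit left singular vector of its matrix $X_s^TH_UX_t$.
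  4. Return $\omega$ and $x=H_UX_sg$, extended by zero outside $U$.

The algorithm uses $(\log\log n)^{O(m)}$ matrix products and singular value decompositions. Counting each as cubic, it takes $O(n^3\log n)$ operations.

For large $n$, the rank of $Q_s$ is at most $(2k+1)^m n/(\log n)^4\le n/(\log n)^3$. Step (d) therefore removes at most $n/\log n$ rows.

Step 1 changes $M_s$ by $O(\|M_s\mathbf 1\|/\sqrt n)=O(1)$ in Frobenius norm. It preserves (A1), preserves (A2) up to constants, and leaves $V_s$ unchanged. It replaces $B_s$ by

$$B_s^\circ=(I-\mathbf 1\pi^T)B_s(I-\mathbf 1\pi^T).$$

This matrix is self-adjoint for $\langle f,f'\rangle_\pi=\sum_c\pi_cf(c)f'(c)$, and vectors in its range have $\pi$-mean zero.

### 3.2 Algorithm Correctness

We use two published inequalities. For a multigraph $G$, contract each two-edge-connected component to a point, which leaves a forest. Let $\mathfrak r(G)$ count $1$ for each isolated point of that forest and $1/2$ for each leaf of its other trees.

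**Proposition 1** (Mingo and Speicher [21, Theorem 6]): *Let $G$ be a directed multigraph, with loops allowed, that carries an $n\times n$ matrix $Z_e$ on each edge. Then*

$$\Big|\sum_{\phi:V(G)\to[n]}\ \prod_{e=(u,v)}Z_e(\phi(u),\phi(v))\Big|\le n^{\mathfrak r(G)}\prod_e\|Z_e\|.$$

In the appendix, this bound takes the place of independence between entries.

**Proposition 2** (Mackey et al. [18, Corollary 10.3]): *Let $(Z_{ij})_{i,j\le N}$ be symmetric $d\times d$ matrices with sum zero and norms at most $R$. Put $v=N^{-1}\|\sum_{i,j}Z_{ij}^2\|$. For a uniform permutation $\Pi$, any $t>0$, and an absolute constant $C$,*

$$\Pr\Big(\lambda_{\max}\Big(\sum_iZ_{i,\Pi(i)}\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{C(v+Rt)}\Big).$$

This bound implies that agreement between two sources must come from the clusters. Let $P_U$ project $\mathbb R^U$ onto vectors that are constant on each $U\cap A_c$.

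**Proposition 3**: *For independent admissible metrics, with high probability every triple $(\delta,s,t)$ satisfies*

$$\|X_s^T(I-P_U)X_t\|\le q(\log n)^{-1/4}, \tag{4}$$

*and the output satisfies $\|Px\|\ge\omega-o(1)$.*

*Proof.* Fix a triple and condition on $U$. Let $\Pi$ be an independent uniform cluster-preserving permutation of $U$. Replacing $M_s$ by $\Pi M_s\Pi^T$ preserves the joint law of the metrics.

In each product that makes up $W$, only the first factor touches $U$, and it does so only through its rows. The replacement therefore sends $W_s$ to $\Pi W_s$ and fixes $W_t$, for every $w$. It sends $X_s$ to $\Pi X_s\Pi^T$ and fixes $X_t$. Hence the norm in (4) has the law of $\|X_s^T(\Pi^T-P_U)X_t\|$.

Condition on $X_s$ and $X_t$, and call their rows $\mathbf r_i$ and $\mathbf r'_i$. Both matrices have norm at most one, and their squared row lengths are at most $\eta=(\log n)^{-2}$. Cluster $c$ contributes

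$$\sum_{i\in U\cap A_c}(\mathbf r_i-\bar{\mathbf r})\,(\mathbf r'_{\Pi(i)})^T,$$

where $\bar{\mathbf r}$ is the mean of $\mathbf r_i$ over $U\cap A_c$. Apply proposition 2 to the symmetric matrices with off-diagonal blocks $(\mathbf r_i-\bar{\mathbf r})(\mathbf r'_j)^T$ and its transpose. Here $R\le2\eta$ and $v\le\eta$. The contribution exceeds $(\log n)^{-1/4}$ in norm with probability at most $2n\exp(-(\log n)^{3/2}/C)$. A union bound gives (4).

Now $H_U=P_UH_U+(I-P_U)$, so the chosen triple satisfies $\omega/\delta\le\|P_Ux\|+o(1)$. With high probability, $|U\cap A_c|\ge\delta n_c/2\ge\delta^2n_c$ for all $\delta$ and $c$. On that event, $\|Px\|\ge\delta\|P_Ux\|$. □

### 3.3 Asymptotic Analysis

It remains to determine when the score stays away from zero. For weights $w\in\mathbb R^m$, define the $mq\times mq$ matrices

$$\mathcal B_w=\mathrm{NB}(w_sB_s^\circ),\qquad \mathcal V_w=\mathrm{NB}(w_s^2V_s).$$

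The first describes the growth of mean separation along the products (3), and the second describes the growth of noise.

**Proposition 4** (main result): *Let $M_1,\dots,M_m$ be independent admissible metrics. If*

$$\rho(\mathcal B_w)^2>\rho(\mathcal V_w)\quad\text{for some }w\in\mathbb R^m, \tag{5}$$

*then the algorithm of section 3.1 achieves weak recovery.*

*Proof.* **Step 1: setup.** Condition (5) is open and invariant under scaling, so we may take $w$ to be an integer vector. Fix $\delta\le1/2$, the reciprocal of an integer, such that $(1-\delta)\rho(\mathcal B_w)^2>\rho(\mathcal V_w)$. The algorithm tries this $w$ and $\delta$ for all large $n$.

By (A1), we may conjugate the centered, weighted metrics by independent uniform cluster-preserving permutations $\Pi_s$, and condition on the matrices before conjugation. By (A2) and (A3), it suffices to treat $\Pi_sN_s\Pi_s^T$ for deterministic sequences $N_s$ with the corresponding bounds and limits. All constants below depend only on those bounds and limits.

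Let $B_s^{(n)}$ and $V_s^{(n)}$ be the sums in (2) for $N_s$, and put

$$\mathbf B=(1-\delta)\mathrm{NB}(B_s^{(n)}),\qquad \mathbf V=(1-\delta)\mathrm{NB}(V_s^{(n)}).$$

These converge to $\mathbf B_\infty=(1-\delta)\mathcal B_w$ and $\mathbf V_\infty=(1-\delta)\mathcal V_w$. Choose positive $\beta,\gamma$ with

$$\rho(\mathbf V_\infty)<\beta<\gamma^2<\rho(\mathbf B_\infty)^2,$$

such that no eigenvalue of $\mathbf B_\infty$ has modulus $\gamma$. For large $n$, Cauchy's formula gives $\|\mathbf V^j\|\le C\beta^j$ for all $j$.

**Step 2: moments.** For $y=(y_1,\dots,y_m)\in\mathbb R^{mq}$, let $\hat y\in\mathbb R^{mn}$ have entry $y_s(c)$ at $(s,i)$ when $i\in A_c$. The appendix proves that, uniformly over bounded deterministic $y$,

$$E\Big[\Big(\sum_{i\in U\cap A_c}(W_s\hat y)_i-\delta n_c(\mathbf B^ky)_s(c)\Big)^2\Big]\le n^{3/2+o(1)}, \tag{6}$$

$$E\|W_s\hat y\|^2\le Cn\sum_{j=0}^{k-1}\|\mathbf V^j\|\,\|\mathbf B^{k-1-j}y\|^2+n^{1/2+o(1)}, \tag{7}$$

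$$E\|W_s\|_F^2\le Cn\|\mathbf V^k\|+n^{1/2+o(1)}. \tag{8}$$

**Step 3: a direction shared by two sources.** Consider the symmetric bilinear form

$$[y,y']=\sum_{s\ne t}\langle y_s,y'_t\rangle_\pi .$$

It is nondegenerate, because the $m\times m$ matrix $\mathbf 1\mathbf 1^T-I$ is invertible. The matrix $\mathbf B_\infty$ is self-adjoint for it, because

$$[\mathcal B_wy,y']=\sum_sw_s\Big\langle B_s^\circ\sum_{t\ne s}y_t,\ \sum_{t\ne s}y'_t\Big\rangle_\pi .$$

Let $\mathcal E\ne\{0\}$ be the real invariant subspace belonging to the eigenvalues of $\mathbf B_\infty$ with modulus above $\gamma$. Its spectral projection is a polynomial in $\mathbf B_\infty$, and so is also self-adjoint. The form is therefore nondegenerate on $\mathcal E$, and some $y\in\mathcal E$ has $[y,y]\ne0$. Fix this $y$, and fix $s\ne t$ with $\langle y_s,y_t\rangle_\pi\ne0$. Since $\mathcal E$ lies in the range of $\mathbf B_\infty$, both $y_s$ and $y_t$ have $\pi$-mean zero.

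**Step 4: the subspaces retain this direction.** Integrate over the boundary of an annulus with inner radius $\gamma$ and a large fixed outer radius, and set

$$y^{(j)}=\frac1{2\pi i}\oint\zeta^{-j}(\zeta-\mathbf B)^{-1}y\,d\zeta .$$

These vectors are real. They satisfy $\|y^{(j)}\|\le C\gamma^{-j}$, $\mathbf By^{(j)}=y^{(j-1)}$, and $y^{(0)}\to y$. Put $y^*=\gamma^ky^{(k)}$, so that $\|\mathbf B^jy^*\|\le C\gamma^j$ for $0\le j\le k$. Define

$$u_s=\gamma^{-k}W_s\widehat{y^*}.$$

Note that $\gamma^{\pm k}=n^{o(1)}$. By (6), the sum of $u_s$ over $U\cap A_c$ is $\delta n_cy_s(c)+o_P(n)$. By (7),

$$E\|u_s\|^2\le Cn\sum_{j\ge0}(\beta/\gamma^2)^j+o(n)\le Cn. \tag{9}$$

The definition of $Q_s$ gives $\|(I-Q_s)W_s\|^2\le\|W_s\|_F^2(\log n)^4/n$. Hence, by (8) and the choice of $k$,

$$E\|(I-Q_s)u_s\|^2\le C(\log n)^4\big(n(\beta/\gamma^2)^k+n^{1/2+o(1)}\big)=o(n).$$

By Cauchy–Schwarz, each cluster sum of $X_su_s$ differs from that of $u_s$ by at most

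$$\sqrt n\,\|(I-Q_s)u_s\|+\sqrt{n/\log n}\,\|u_s\|=o_P(n).$$

The mean of $X_su_s$ over $U\cap A_c$ thus converges in probability to $y_s(c)$. The same statements hold for $t$.

**Step 5: the score.** These limits, together with (4) and (9), give

$$u_s^TX_s^TH_UX_tu_t=\delta n\langle y_s,y_t\rangle_\pi+o_P(n).$$

By (9) and Markov's inequality, $\|u_s\|\|u_t\|\le Cn/\epsilon$ with probability at least $1-\epsilon$. With probability at least $1-\epsilon-o(1)$, it follows that

$$\omega\ge\epsilon\,\delta^2|\langle y_s,y_t\rangle_\pi|/(2C).$$

Proposition 3 completes the proof. □

Condition (5) often reduces to one number per metric. Say that the metrics *share a contrast* if some nonzero $f\in\mathbb R^q$ of $\pi$-mean zero satisfies $B_s^\circ f=a_sf$ for all $s$. This is automatic for two clusters. It also holds for equal clusters when each $B_s$ has one diagonal value and one off-diagonal value. Define the *strength* $\tau_s$ by

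$$b_s=\max_c\sum_{c'}V_s(c,c'),\qquad \tau_s=\frac{a_s^2}{a_s^2+b_s},$$

with $\tau_s=0$ when $a_s=0$.

**Proposition 5**: *If independent admissible metrics share a contrast and $\sum_s\tau_s>1$, then the algorithm achieves weak recovery.*

*Proof.* Increase each $b_s$ slightly, so that it is positive and the strengths still sum to more than one. Put $w_s=a_s/b_s$ and $\kappa_s=a_s^2/b_s$. There is $\lambda>1$ for which the numbers $\alpha_s=\kappa_s/(\lambda+\kappa_s)$ sum to one. Then

$$\kappa_s\sum_{t\ne s}\alpha_t=\kappa_s(1-\alpha_s)=\lambda\alpha_s .$$

So $(\alpha_sf)_s$ is an eigenvector of $\mathcal B_w$ with eigenvalue $\lambda$.

Likewise, $\mathcal V_w(\alpha_s\mathbf 1)_s\le\lambda(\alpha_s\mathbf 1)_s$ entrywise. The matrix $\mathcal V_w$ is nonnegative, and its rows vanish wherever $\alpha_s=0$. Therefore $\rho(\mathcal V_w)\le\lambda<\lambda^2\le\rho(\mathcal B_w)^2$, which is (5). □

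The proof also supplies the weights. Each metric is scaled by its mean separation divided by its mean square, and a further source simply adds its strength to the total.

### 3.4 Similarity Metrics

For two equal clusters with labels $\sigma_i=\pm1$, we have $a=\lim\sigma^TM\sigma/n$. The ratio $a^2/b$ is the quantity $\kappa$ of the introduction.

#### 3.4.1 Attribute Information

Let $F$ be an $n\times p$ attribute array that is exchangeable within clusters, with $\|F\|\le C\sqrt n$. Take the off-diagonal part of $FF^T/n$. For $\pm1$ attributes, this is an affine function of the matching coefficient used in [23]. It is admissible whenever the limits (2) exist. Neither the rows nor the columns of $F$ need to be independent.

#### 3.4.2 Link Information

Take the adjacency matrix of any bounded-degree graph that is exchangeable within two equal clusters. Suppose that the mean degree tends to $d$ in both clusters, and that the fraction of links inside clusters tends to $(1+\theta)/2$. Then $a=d\theta$ and $b=d$.

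This graph and an independent admissible attribute metric therefore suffice when $d\theta^2\kappa_{attr}>1$. Two independent graphs of this kind suffice when $d_1\theta_1^2\cdot d_2\theta_2^2>1$. The graphs may be geometric, rich in triangles, or broken into small components.

#### 3.4.3 Link Information Along Paths

A metric that uses more of a source can be stronger. Take $q$ equal clusters. Give each object a private label, which is its cluster with probability $\xi>0$ and is otherwise uniform. Link each pair independently, with probability $d(1+(q-1)\theta)/n$ if the private labels agree and $d(1-\theta)/n$ if they do not.

Fix $R$. Set $M(i,j)=\theta^{\ell}$ when the graph distance $\ell$ between $i$ and $j$ lies in $\{1,\dots,R\}$, and $M(i,j)=0$ otherwise. Degrees are $O(\log n)$ with high probability, and sizes of radius-$R$ neighborhoods have bounded moments. Standard local convergence to a Poisson tree then gives admissibility.

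In that tree, the expected number of objects at distance $\ell$ is $d^\ell$, and each has cluster correlation $\xi^2\theta^\ell$ with the root. Hence $b=\sum_{\ell=1}^R(d\theta^2)^\ell$ and $a=\xi^2b$. As $R\to\infty$, the strength tends to one if $d\theta^2\ge1$, and otherwise to

$$\frac{\xi^4d\theta^2}{1-(1-\xi^4)d\theta^2}. \tag{10}$$

For every fixed $q$, independent networks of this kind can thus be weakly clustered in polynomial time once their limiting strengths sum to more than one.

## 4 Synthetic Data Models

We now show that (1) cannot be improved. In this section, $\sigma$ is uniform on $\{\pm1\}^n$. Section 3 applies conditionally on $\sigma$, since the cluster proportions tend to $1/2$.

### 4.1 A Limit for All Algorithms

Let the raw sources $Y_1,\dots,Y_m$ be independent given $\sigma$. Assume that the law of each pair $(\sigma,Y_s)$ is invariant under relabeling the objects. Let $p_s$ be the posterior law of the labels given $Y_s$ alone, and put

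$$h(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r)\ \ge\ r^2/2 .$$

Say that $Y_s$ has *ceiling* $\bar\tau_s\ge0$ if, with high probability and uniformly in $r$,

$$p_s\{\sigma':\langle\sigma,\sigma'\rangle=rn\}\le\exp\big(-(1-\bar\tau_s)\,n\,h(r)+o(n)\big). \tag{11}$$

**Proposition 6**: *If such sources have ceilings with $\sum_s\bar\tau_s<1$, then $\|Px\|\to0$ in probability for every algorithm.*

*Proof.* Put $\ell_s=2^np_s$. For a set $O$ of labelings, define

$$Z(O)=2^{-n}\sum_{\sigma'\in O}\prod_s\ell_s(\sigma').$$

The joint posterior of $O$ is $Z(O)/Z$, where $Z=Z(\{\pm1\}^n)$. The variable $Z$ is the density of the joint law of the sources with respect to the product of their marginals. Hence $\Pr(Z\le1/n)\le1/n$.

The permutations that preserve $\sigma$ divide the labelings into at most $(n+1)^2$ orbits. Apply an independent uniform permutation of this kind to each source. This changes neither the joint law nor the event (11). For an orbit $O$, the average of $Z(O)$ over these permutations is

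$$(2^{-n}|O|)^{1-m}\prod_sp_s(O).$$

Call a labeling balanced if its sum is at most $n^{2/3}$ in absolute value. Suppose that $\sigma$ and the members of $O$ are balanced, with overlap $r$. Stirling's formula gives $2^{-n}|O|=e^{-nh(r)+o(n)}$ uniformly. On the event (11), the average is therefore at most

$$\exp\Big(-\big(1-\textstyle\sum_s\bar\tau_s\big)\,n\,h(r)+o(n)\Big).$$

By Markov's inequality, the balanced labelings with $|r|\ge\epsilon$ have vanishing posterior mass. A posterior sample $\sigma'$ is marginally uniform, so it is balanced with high probability. Thus $\langle\sigma,\sigma'\rangle/n\to0$ in probability.

Finally, let $S=E[\sigma\sigma^T\mid Y_1,\dots,Y_m]$. Any output $x$ satisfies

$$E\langle x,\sigma\rangle^2\le E\|S\|_F\le\big(E\langle\sigma,\sigma'\rangle^2\big)^{1/2}=o(n).$$

Since $x$ sums to zero, $\|Px\|^2=(1+o_P(1))\langle x,\sigma\rangle^2/n$. □

Ceilings can be checked one source at a time. Let $L_\sigma$ be the density of a source given $\sigma$, with respect to a reference law with expectation $E_0$. It suffices that, uniformly over pairs of labelings with overlap $r$,

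$$E_0[L_\sigma L_{\sigma'}]\le\exp(\bar\tau nr^2/2+o(n)). \tag{12}$$

Indeed, the normalizer $2^{-n}\sum_{\sigma'}L_{\sigma'}$ exceeds $1/n$ with high probability. Given $\sigma$, its part with overlap $r$ has mean at most $\exp(-nh(r)+\bar\tau nr^2/2+o(n))$. Markov's inequality over the $n+1$ values of $r$ gives (11).

### 4.2 Synthetic Data

We use the generative process of [23], scaled so that both sources are weak.

*Links.* Each pair is linked independently with probability $d(1+\theta\sigma_i\sigma_j)/n$, for fixed $d>0$ and $|\theta|\le1$. With $\theta=0$ as the reference law,

$$E_0[L_\sigma L_{\sigma'}]=\prod_{i<j}\Big(1+\frac{d\theta^2\sigma_i\sigma_j\sigma_i'\sigma_j'}{n-d}\Big)\le\exp\big(d\theta^2nr^2/2+O(1)\big).$$

So the links have ceiling $d\theta^2$.

*Attributes.* There are $p$ binary attributes, with $p/n$ tending to a positive constant. Attribute $l$ has an unobserved, independent, uniform sign $\varepsilon_l$ that says which cluster it favors. Its value on object $i$ is $\varepsilon_l\sigma_i$ with probability $(1+\varphi)/2$, independently, where $np\varphi^4\to\nu\in(0,\infty)$. With uniform bits as the reference law,

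$$E_0[L_\sigma L_{\sigma'}]=\Big(E_\varepsilon\prod_i(1+\varepsilon\varphi^2\sigma_i\sigma_i')\Big)^p\le\cosh(\varphi^2nr)^p\le\exp\big(\nu nr^2/2+o(n)\big).$$

So the attributes have ceiling $\nu$.

### 4.3 Metric Performance

**Proposition 7**: *For any $\tau_1,\dots,\tau_m\ge0$ with sum below one, there are independent admissible metrics on two clusters with exactly these strengths, from which no algorithm achieves weak recovery.*

*Proof.* If $\tau_s=0$, use the zero matrix. Otherwise, let source $s$ be a graph from section 4.2 with $d=\tau_s$ and $\theta=1$. It has ceiling $\tau_s$, so proposition 6 rules out weak recovery.

Let $M_s(i,j)=1$ when $i\ne j$ lie in the same component, and $M_s(i,j)=0$ otherwise. Each cluster is a subcritical Erdős–Rényi graph. With high probability its components have size $O(\log n)$. Averaged over objects, the component size converges to $1/(1-\tau_s)$, and its square converges to a finite limit [14]. Thus $M_s$ is admissible with $a_s=b_s=\tau_s/(1-\tau_s)$, and its strength is $\tau_s$. □

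For some data, the general guarantee is also the exact limit of what is possible.

**Proposition 8**: *For the links and attributes of section 4.2, weak recovery is possible in polynomial time if $d\theta^2+\nu>1$. It is impossible for every algorithm if $d\theta^2+\nu<1$.*

*Proof.* The second claim follows from proposition 6. For the first, the path metric of section 3.4.3 with $\xi=1$ has strength arbitrarily close to $\min(d\theta^2,1)$.

Divide the attributes into $J$ groups of size $p'\sim p/J$. The groups are independent given $\sigma$. Use the metric of section 3.4.1 for each group.

Given the signs, a group's array is a matrix of norm $O(\sqrt n)$ plus independent, bounded, centered entries. Its norm is therefore $O(\sqrt n)$ with high probability. Its rows are independent, and for $i\ne j$,

$$EM(i,j)=\frac{p'\varphi^2\sigma_i\sigma_j}n,\qquad EM(i,j)^2\sim\frac{p'}{n^2},\qquad EM(i,j)^4=O(n^{-2}).$$

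Each block sum of $M$ is a sum of $p'$ independent terms of bounded variance. Each block sum of squares has $O(n^3)$ nonzero covariances, each of size $O(n^{-2})$. Both sums have variance $O(n)$, so (A3) holds with $a=\lim p'\varphi^2$ and $b=\lim p'/n$.

Each group thus has $a^2/b=\nu/J$, and the groups have total strength $\nu/(1+\nu/J)$. For large fixed $R$ and $J$, the link and attribute strengths sum to more than one, and proposition 5 applies. □

## 5 Related Work

Our questions come from [23], but we do not use its asymptotic argument. That argument concludes that rows from one cluster behave alike in the limit. This can fail: with a fixed number of noisy attributes, a row of the attribute metric is determined by the object's attribute values rather than by its cluster.

Condition (5) has the form of the Kesten–Stigum bound for branching processes [15]. For block models, this bound was attained using self-avoiding and non-backtracking walks [20, 22, 6, 1]. Hopkins and Steurer [13] gave a general method for turning low-degree moment estimates into algorithms, which includes a cross-validation step. Fernandez, Stephan and Zhu [11] attained the bound for hypergraph models with several layers.

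The closest results combine block models with Gaussian attributes. Deshpande et al. [10] proposed an additive threshold for two clusters and proved it at large degree. Lu and Sen [17] proved it at constant degree, and proposition 8 is its analogue for binary attributes. Gong, Huang and Li [12] treated several networks with noisy labels and obtained (10) for two balanced clusters. They list more clusters, unequal clusters, and a spectral algorithm as open problems, and Li [16] anticipates the extension to any fixed number of clusters. Yang, Sen and Lu [24] give a sharp spectral method for multi-view spiked Wigner models. These results all assume independent edges or noise entries given latent variables. Proposition 4 needs no independence within any source.

Conditional independence between views is the assumption behind co-training [5]. Agreement between views has been used to bound error [8] and to find clustering subspaces [7]. De Sa [9] proposed spectral clustering with the product of two similarity matrices. These works do not identify a sharp threshold.

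The expansion in the appendix, and its graph of colored components, come from Male's theory of permutation-invariant matrices [19]. Au et al. [2] combined that expansion with proposition 1 to study limiting spectra. We apply it to cluster signals and to products of growing length. The proof of proposition 6 combines the second-moment method, as in [3], with the averaging over interleavers used for turbo codes [4].

## 6 Discussion and Conclusions

For independent admissible metrics, two moments are enough to guarantee weak recovery in polynomial time. When the metrics share a contrast, the guarantee is that their strengths add, and one is the smallest total that always suffices.

Independence between sources cannot be dropped, since copying a source adds no information. Some norm condition is also needed. Suppose a source reveals the labels of $n^{3/4}$ random objects, and set $M(i,j)=\sigma_i\sigma_j/\sqrt n$ on revealed pairs. Then $a=1$ and $b=0$. Two such sources would have total strength two, although they say nothing about the other labels.

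The results have limits. They are asymptotic and concern positive correlation rather than optimal accuracy. The guaranteed correlation depends on the permitted failure probability. Condition (5) need not be necessary for a particular dataset, because a metric may discard information. It remains open whether a model-free algorithm can raise this initial correlation to the best accuracy attainable in polynomial time.

## Appendix

We prove (6)–(8). The weighted metrics are $\Pi_sN_s\Pi_s^T$. Each $N_s$ is deterministic and symmetric with zero diagonal, and

$$\|N_s\|\le Ce^{\sqrt{\log n}},\qquad \|N_s\mathbf 1_c\|^2\le Cn,\qquad \|N_s\|_F^2\le Cn.$$

Since $k=\lceil(\log\log n)^2\rceil$, every factor of the form $(Cke^{\sqrt{\log n}})^{O(k)}$ is $n^{o(1)}$.

### A.1 Expansion into Patterns

By (3), an entry of $W_s$ is a sum over walks with $k$ edges. Color each edge by its source. The first color is $s$, and consecutive colors differ. The first vertex, called the *root*, lies in $U$. All later vertices lie outside $U$. We need four expectations:

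- (I) the mean of the cluster sum in (6), which involves one walk;
- (II) its second moment, which involves two walks;
- (III) $E\|W_s\hat y\|^2$, which involves two walks with a common root;
- (IV) $E\|W_s\|_F^2$, which involves two walks with a common root and a common end.

A *pattern* $T$ records the colors, which positions coincide, and the cluster $c(u)$ of each resulting vertex $u$. There are $n^{o(1)}$ patterns. A pattern contributes zero if it has a loop, or if it identifies a root with a later position. We discard these patterns.

Let $T_a$ be the multigraph formed by the edges of color $a$. For a labeled graph $G$, let $[n]_G$ count the injections of its vertices into their assigned clusters. For a graph $G$ of color $a$, let $\mathrm{inj}(G)$ be the sum, over these injections, of the product of the entries of $N_a$ on its edges.

The permutations are independent and uniform. Apart from bounded factors at the ends of the walks, a pattern therefore contributes

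$$S(T)=\chi(T)\,[n]_T\prod_a\frac{\mathrm{inj}(T_a)}{[n]_{T_a}}. \tag{13}$$

Here $\chi(T)$ has a factor $\delta$ for each distinct root and a factor $1-\delta$ for each other vertex. Also, $[n]_G=(1+O(k^2/n))\prod_un_{c(u)}$.

Möbius inversion gives

$$\mathrm{inj}(G)=\sum_{\mathcal P}\mu(\mathcal P)\,\mathrm{hom}(G/\mathcal P),\qquad \mu(\mathcal P)=\prod_{I\in\mathcal P}(-1)^{|I|-1}(|I|-1)!. \tag{14}$$

The sum is over partitions of the vertices, and $\mathrm{hom}$ is the same sum as $\mathrm{inj}$ without the injectivity requirement. Cluster constraints are imposed by zeroing rows and columns of the edge matrices, which does not increase their norms.

Identifying two vertices never increases $\mathfrak r$. It either contracts a path in one tree of the forest, or glues two trees at a point. Proposition 1 and (14) therefore give $|\mathrm{inj}(T_a)|\le n^{\mathfrak r(T_a)+o(1)}$.

Let $K$ range over the connected components of all the $T_a$, and let $v_K\ge2$ be the number of vertices of $K$. Then

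$$|S(T)|\le n^{e(T)+o(1)},\qquad e(T)=|V(T)|-\sum_K\big(v_K-\mathfrak r(K)\big). \tag{15}$$

### A.2 The Leading Patterns

Form a bipartite graph $\mathcal G$ by joining each vertex of $T$ to every component $K$ that contains it. A component has degree $v_K$ in $\mathcal G$. A vertex $u$ has degree $d_u$, the number of colors that meet it.

Each walk induces a walk in $\mathcal G$ that never backtracks, because there are no loops and consecutive colors differ. These walks cover $\mathcal G$. Only roots and ends can be leaves, and every root is a leaf.

Let $L$ be the number of leaves of $\mathcal G$. Since $\sum_ud_u=\sum_Kv_K$,

$$2e(T)=L-\sum_{u:\,d_u\ge3}(d_u-2)-\sum_K\big(v_K-2\mathfrak r(K)\big). \tag{16}$$

Call the subtracted terms *costs*. They are integers. If $v_K$ is $2$ or $3$, then $\mathfrak r(K)=1$, and $K$ costs $0$ or $1$ respectively. If $v_K\ge4$, the contracted tree of $K$ has at most $v_K-1$ leaves. Then $K$ costs at least one, and it costs exactly one only if it is a star without repeated edges.

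Thus every *branch node* of $\mathcal G$, meaning a node of degree at least three, costs at least one. We now consider the four cases.

**Cases (I) and (IV).** Here $L\le2$, so $e(T)\le1$. Equality forces $\mathcal G$ to be a path. In case (I), the walk then has no repeated vertex. In case (IV), both walks follow that path and coincide. All other patterns have $e(T)\le1/2$.

**Case (II).** Here $L\le4$, so $e(T)\le2$. Equality requires four leaves and no branch node. Then $\mathcal G$ consists of two disjoint paths, one for each walk. All other patterns have $e(T)\le3/2$.

**Case (III).** Here $\mathcal G$ is connected and $L\le3$. We claim that $e(T)\ge1$ forces $\mathcal G$ to be a tree.

If there is no branch node, $\mathcal G$ is a path. Otherwise, (16) forces $L=3$ and a single branch node of cost one. If that node has degree three, counting degrees shows that $\mathcal G$ is a tree. The remaining possibility is a component $K$ that is a star with at least three edges, none of them repeated.

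To exclude it, follow the unbranched path in $\mathcal G$ from the root to $K$, and let $u$ be the last vertex before $K$. The two ends are leaves different from the root, so both walks traverse this path and enter $K$ at $u$. Neither walk can return to $u$, since it would then be forced toward the root and would end on the path. So $u$ meets exactly two edges of $K$. A star with at least three edges has no such vertex, which proves the claim.

In a tree, two non-backtracking walks from one root agree for an initial segment and never meet again. The leading patterns in case (III) therefore have one of two forms. Either the walks coincide, or they share $j<k$ edges and then separate. If the two separating edges have the same color, they form a component with three vertices, which we call a *fork*. All other patterns have $e(T)\le1/2$.

### A.3 Evaluation of the Leading Patterns

In a leading pattern, every component is a single edge, a double edge, or a fork, and there is at most one fork.

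Gluing a two-vertex component to any other component lowers $\mathfrak r$ by at least $1/2$. In (14), the partitions that do not join different components sum to $\prod_K\mathrm{inj}(K)$. Hence

$$\mathrm{inj}(T_a)=\prod_{K\subset T_a}\mathrm{inj}(K)+O\big(n^{\mathfrak r(T_a)-1/2+o(1)}\big).$$

Orient each component away from the root. Let its first vertex lie in cluster $c$, and its other vertices in clusters $c'$ and $c''$. For color $a$, the ratio $\mathrm{inj}(K)/n_c$ equals $B_a^{(n)}(c,c')$ for a single edge and $V_a^{(n)}(c,c')$ for a double edge. For a fork, it equals

$$\frac1{n_c}\sum_{i\in A_c}(N_a\mathbf 1_{c'})_i\,(N_a\mathbf 1_{c''})_i-\mathbb 1\{c'=c''\}\,V_a^{(n)}(c,c').$$

All three ratios are bounded by a constant.

Substitute these values into (13). A leading pattern contributes a factor $\delta n_c$ for each root in cluster $c$, a factor $1-\delta$ for each other vertex, and the above ratio for each component. The total error, including all non-leading patterns, is at most $n^{3/2+o(1)}$ in case (II) and $n^{1/2+o(1)}$ in the other cases.

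It remains to sum over colors and clusters.

Case (I) gives $\delta n_c(\mathbf B^ky)_s(c)$, which is at most $n^{1+o(1)}$ in absolute value. Case (II) gives the square of this quantity. Together they prove (6).

Case (IV) gives $\delta\sum_cn_c(\mathbf V^k\mathbf 1)_s(c)$, which proves (8).

In case (III), suppose that the walks share $j<k$ edges. The shared part has nonnegative weights, with total at most $Cn\|\mathbf V^j\|$. There are boundedly many choices of colors and clusters for the two separating edges, and each choice has bounded weight. If a separating edge has color $a$ and reaches cluster $c'$, the rest of its walk sums to

$$\sum_{t\ne a}(\mathbf B^{k-1-j}y)_t(c').$$

The sums over the two remaining parts factor. These patterns therefore contribute at most $Cn\|\mathbf V^j\|\,\|\mathbf B^{k-1-j}y\|^2$ in absolute value.

Coinciding walks contribute at most $Cn\|\mathbf V^k\|\|y\|^2$, which is absorbed by the term $j=k-1$. Summing over $j$ proves (7). □
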